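# Two Servers per Client: Bounded Splitting for Replica Placement in Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the replica placement model of Benoit, Rehn and Robert, a client has either one server (*Upwards* policy) or any number of servers (*Multiple* policy). We ask how many servers per client are needed to obtain everything that *Multiple* offers. With one object, no QoS constraint, and no client larger than the smallest server, the answer is two, on every tree and with no extra replica, capacity or bandwidth. With $c$ objects whose requests have equal weight, or with $c$ QoS classes, identical capacities $W$, and demands at most $\kappa W$, the answer is exactly $\kappa+c$. At this value the assignment problem is polynomial, and with one server fewer it is strongly NP-complete.

These bounds come from a theorem on transportation problems over arbitrary bipartite graphs. When no client is larger than the smallest server, it determines the worst-case number of servers per client, up to one, for every access graph. That number is $t$ or $t+1$, where $t$ is the largest number of branches of an induced subdivided star centered at a client.

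**Keywords:** replica placement, tree networks, access policy, bounded splitting, transportation problem, complexity results.

## 1 Introduction

We consider a distribution tree whose leaves are clients. Some internal nodes hold a replica of a database, and each of them can process a limited number of requests coming from its subtree. Benoit, Rehn and Robert [3] introduced two access policies for this setting. Under *Upwards*, a client sends all its requests to one server on its path to the root. Under *Multiple*, it may spread them over the whole path.

The two policies behave very differently. With identical servers, minimizing the number of replicas is strongly NP-hard for the first and polynomial for the second [3], and the first may need far more replicas. On the other hand, a client must maintain a connection with each of its servers, and *Multiple* puts no limit on their number. The optimal algorithm of [3] can give one client $1+\log_2|R|$ servers, where $R$ is the set of replicas, even when every client fits on a single server.

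The objective of this paper is to find out how much splitting is really needed. We introduce the *$k$-Multiple* policy, which allows $k$ servers per client, and we look for the least $k$ at which it accepts the same placements as *Multiple*. The general rounding theorems [6, 11] do not answer this question: they reach $k$ servers only by exceeding capacities by up to $r_{\max}/k$, where $r_{\max}$ is the largest demand. We keep all capacities exact.

Our first contribution concerns one object without QoS constraints. If no client is larger than the smallest server, then $k=2$ is enough, and the assignment is computed in near-linear time. For arbitrary demands and capacities, the same algorithm finds a two-server assignment for every placement that is valid for *Upwards*.

Our second contribution explains where the number two comes from. For an arbitrary access relation between clients and servers, we attach to each client $i$ a local parameter $t_i$, which equals $1$ in the basic tree problem. Every feasible instance has a solution in which each client $i$ uses at most $t_i+1$ servers, apart from those that it fills on its own. Conversely, suitable demands force it to use $t_i$ servers. This gives the exact worst case, and a sharp complexity threshold, for trees with several objects or QoS classes.

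Section 2 defines the model, and Section 3 compares the policies on examples. Section 4 proves the upper bounds. Section 5 proves that they are tight and gives the complexity results. Section 6 covers two extensions, Section 7 reviews related work, and Section 8 concludes.

## 2 Framework

### 2.1 Definitions and notations

The tree has a set $\mathcal C$ of clients (its leaves) and a set $\mathcal N$ of internal nodes. Let $n=|\mathcal C|+|\mathcal N|$. Client $i$ issues $r_i$ requests per time unit, and node $s$ has capacity $W_s$. These are positive integers. A *placement* is a set $R\subseteq\mathcal N$ of servers. We write $r_{\max}=\max_i r_i$ and $W_{\min}=\min_{s\in R}W_s$.

Client $i$ has a set $E(i)\subseteq R$ of *eligible* servers, all of which are ancestors of $i$. An *assignment* is a family of reals $x_{i,s}\ge0$, with $x_{i,s}=0$ for $s\notin E(i)$, such that

$$\sum_s x_{i,s}=r_i\quad(i\in\mathcal C),\qquad L_s:=\sum_i x_{i,s}\le W_s\quad(s\in R).$$

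We call $L_s$ the *load* of $s$, and say that $s$ is *saturated* if $L_s=W_s$. Let $\mathsf{Servers}(i)=\{s: x_{i,s}>0\}$. A *$k$-assignment* is an assignment with $|\mathsf{Servers}(i)|\le k$ for all $i$.

The traffic on the link from a node $v$ to its parent is

$$\mathsf{traffic}(v)=\sum_{i\in\mathcal C\cap\mathsf{subtree}(v)}r_i\;-\sum_{s\in R\cap\mathsf{subtree}(v)}L_s .\tag{1}$$

In particular, it depends only on the loads. A placement is *valid* for *Multiple* if it has an assignment whose traffic respects the link bandwidths, when there are any. It is valid for *$k$-Multiple* if it has such a $k$-assignment. Thus *1-Multiple* is *Upwards*.

### 2.2 Problem instances

- **Basic problem.** There is one object and no QoS constraint, so $E(i)$ contains all servers above $i$. REPLICA COUNTING is the case of identical capacities $W$ and unlimited bandwidths, in which we minimize $|R|$.
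- **Several objects.** Each client requests one object, and can use only the servers that hold it. A user of several objects is modeled by several clients. The objects on a server share its capacity, and all requests have the same weight on servers and links.
- **QoS.** Each client can use only the servers within a given distance. Its *ceiling* is its highest ancestor within that distance. Without a QoS constraint, the ceiling is the root.

Two clients belong to the same *class* if they request the same object and their ceilings have the same depth. The basic problem has one class, and $c$ objects without QoS give $c$ classes. If all clients lie at the same depth, $c$ distinct hop limits for a single object give at most $c$ classes.

### 2.3 Two parameters

Let $\kappa_i$ be the least integer such that any $\kappa_i$ servers of $E(i)$ have total capacity at least $r_i$. If an assignment exists, then $\kappa_i\le|E(i)|$. In that case $\kappa_i=\lceil r_i/W\rceil$ for identical capacities, and $\kappa_i=1$ whenever $r_{\max}\le W_{\min}$.

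Now let $G$ be any bipartite graph. A set $S$ of neighbors of a vertex $v$ is *separated* if every $a\in S$ has a *private neighbor*, that is, a neighbor adjacent to no other vertex of $S$. Let $t(v)$ be the largest size of a separated set of neighbors of $v$. A single neighbor is always separated. If $|S|\ge2$, then $v$, $S$ and one private neighbor for each $a\in S$ induce a star with center $v$ and $|S|$ branches of length two.

The *access graph* joins each client $i$ to the servers of $E(i)$. We write $t_i$ for $t(i)$ in this graph.

## 3 Access policies

### 3.1 *Upwards* versus *2-Multiple*

Let $W=3m$. The root has a child $s_2$, whose only child $s_1$ has three clients with $2m$ requests each. The root also has $m$ further child nodes, each with one client issuing $3$ requests.

Under *2-Multiple*, three replicas suffice. Nodes $s_1$ and $s_2$ each serve one large client and half of the third, and the root serves all small clients.

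Under *Upwards*, the large clients need three distinct servers, so one of them goes to the root. The root then has room for at most $m/3$ small clients. The instance is feasible, but it needs at least $3+2m/3$ replicas.

The ratio is therefore unbounded, and the factor $2$ conjectured in [3] needs additional hypotheses. Such hypotheses are studied in [1]; we give this example only as motivation.

### 3.2 Cutting one client per server

Take a complete binary tree with $h$ levels of nodes, and add a root above it. Each bottom node has two clients with $W-1$ requests, where $W>2^h$. The total demand exceeds $(2^h-1)W$, so all $2^h$ nodes must be servers.

Consider any bottom-up rule that fills each server and leaves at most one of the clients it serves unfinished. The last pass of the algorithm in [3] is such a rule. A node at level $d$, counted from the bottom, receives two remainders of size $W-2^{d-1}$. It completes one of them, serves part of the other, and forwards $W-2^d$ requests. The client that reaches the root ends up with $h+1$ servers.

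We will see that two servers suffice here. The idea is to let a server cut two clients, and to choose the cuts only once their destinations are known.

### 3.3 Impact of QoS constraints

Take a chain of $t\ge2$ servers of capacity $t$. Each has a client with $t-1$ requests and a limit of one hop. A further client, at the bottom, has $t$ requests and no limit. This client must use all $t$ servers. So no constant number of servers suffices under arbitrary QoS constraints. The access graph of this example is a subdivided star.

## 4 How many servers are sufficient

Table 1 summarizes the results of this section and the next.

| Setting | Servers that always suffice | With one server fewer |
|---|---|---|
| Basic problem, $r_{\max}\le W_{\min}$ | $2$ | strongly NP-complete [3] |
| Basic problem, identical capacities, $r_{\max}\le\kappa W$ | $\kappa+1$ | strongly NP-complete |
| $c$ classes, identical capacities, $r_{\max}\le\kappa W$ | $\kappa+c$ | strongly NP-complete |
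| Any access graph and any capacities | $\kappa_i+t_i$ for client $i$ | may be infeasible |

*Table 1: Servers per client for a placement that admits an assignment. The last column refers to deciding whether an assignment exists with the smaller limit.*

### 4.1 With a single object and no QoS

Call an assignment *fitting* if $x_{i,s}>0$ implies $r_i\le W_s$. Every $1$-assignment is fitting. If $r_{\max}\le W_{\min}$, every assignment is fitting.

**Theorem 1.** *In the basic problem, suppose that a placement $R$ has a fitting assignment. Then an integral $2$-assignment for $R$ can be computed with $O(n\log^2 n)$ operations. On each link, its traffic is at most that of every fitting assignment.*

#### 4.1.1 Algorithm for two servers

The algorithm moves *packets* up the tree. A packet $u$ has a size $y_u>0$. Initially, each client $i$ emits one packet of size $r_i$.

**Pass 1 (bottom-up).** A node outside $R$ forwards all packets to its parent. A server $s$ examines the arriving packets of size at most $W_s$, in non-increasing order of size.

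- If their total size is at most $W_s$, they all *end* at $s$.
- Otherwise, let $u_1,\dots,u_p$ be the shortest prefix whose total size exceeds $W_s$. These packets are *merged* into a new packet $w$, of size $y_w=\sum_l y_{u_l}-W_s$.

The server forwards all other packets, and $w$ if it was created. In a merge, no single packet exceeds $W_s$ and the first $p-1$ packets fit together. Hence

$$p\ge2\qquad\text{and}\qquad 0<y_w\le y_{u_p}\le\dots\le y_{u_1}.\tag{2}$$

**Pass 2 (top-down).** Each packet receives two *pieces*. A piece is a pair (server, amount), and the two amounts are nonnegative and add up to the size of the packet.

A packet $u$ that ends at $s$ receives $(s,y_u)$ and $(s,0)$. Suppose that $w$ was created at $s$ from $u_1,\dots,u_p$, and that it has received $(d_1,\alpha_1)$ and $(d_2,\alpha_2)$. Then:

- $u_1$ receives $(d_1,\alpha_1)$ and $(s,\,y_{u_1}-\alpha_1)$;
- $u_2$ receives $(d_2,\alpha_2)$ and $(s,\,y_{u_2}-\alpha_2)$;
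- each $u_l$ with $l\ge3$ receives $(s,y_{u_l})$ and $(s,0)$.

The pieces of the initial packets define the assignment.

#### 4.1.2 Example

Take the instance of Section 3.2 with $h=2$ and $W=10$. Clients 1 and 2 are below $s_1$, and clients 3 and 4 are below $s_2$. The parent of $s_1$ and $s_2$ is $s_3$, and the root is $s_4$. Each client has $9$ requests.

Pass 1 creates packets of size $8$ at $s_1$ and $s_2$, and merges them at $s_3$ into a packet of size $6$, which ends at $s_4$. Pass 2 gives the following amounts.

| | $s_1$ | $s_2$ | $s_3$ | $s_4$ |
|---|---|---|---|---|
| client 1 | 3 | | | 6 |
| client 2 | 7 | | 2 | |
| client 3 | | 9 | | |
| client 4 | | 1 | 8 | |

Server $s_1$ cuts both of its clients, and so neither needs a third server.

#### 4.1.3 Proof of Theorem 1

Fix a fitting assignment $x^*$. For a node or client $v$ and a real $\theta\ge0$, define two quantities:

- $V_v(\theta)$ is the total size of the packets larger than $\theta$ that leave $v$ in Pass 1;
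- $V^*_v(\theta)$ is the number of requests that leave $v$ in $x^*$ and belong to clients with $r_i>\theta$.

**Lemma 1.** *We have $V_v(\theta)\le V_v^*(\theta)$ for all $v$ and $\theta$.*

*Proof.* Equality holds at the clients. Let $s$ be an internal node, and let $U$ and $U^*$ be the sums of the functions $V$ and $V^*$ over its children. By induction, $U\le U^*$. If $s\notin R$, there is nothing more to prove.

Let $s\in R$ and put $\theta'=\max(\theta,W_s)$. In $x^*$, server $s$ processes at most $W_s$ requests, and none from a client larger than $W_s$. Therefore

$$V_s^*(\theta)\ge U^*(\theta)-W_s\qquad\text{and}\qquad V_s^*(\theta)\ge U^*(\theta').$$

Let $P$ be the set of arriving packets whose size lies in $(\theta,W_s]$. They come first in the order used at $s$.

If the total size of $P$ is at most $W_s$, then every packet of $P$ ends or is merged at $s$. If a merge occurs, its last packet $u_p$ is not in $P$, so (2) gives $y_w\le y_{u_p}\le\theta$. Hence $V_s(\theta)=U(\theta')\le U^*(\theta')$.

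Otherwise a merge occurs, and $u_1,\dots,u_p$ all belong to $P$. Then

$$V_s(\theta)\le U(\theta)-\sum_l y_{u_l}+y_w=U(\theta)-W_s\le U^*(\theta)-W_s.$$

In both cases $V_s(\theta)\le V_s^*(\theta)$. ∎

No request leaves the root in $x^*$. By Lemma 1 with $\theta=0$, no packet leaves it either, so Pass 2 gives pieces to every packet.

The amounts are integers. They are nonnegative by (2), since $\alpha_1,\alpha_2\le y_w$. By top-down induction, the pieces of a packet are located at or above the node where it ends or is merged. Each client therefore has at most two servers, and both are eligible.

Replacing the pieces of $w$ by those of $u_1,\dots,u_p$ adds $\sum_l y_{u_l}-y_w=W_s$ to the load of $s$, and changes no other load. So a server that performs a merge has load $W_s$, and any other server has as its load the total size of the packets that end there. All capacities are respected.

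In both cases, the load of a server is the volume that it removes in Pass 1. Equation (1) then gives $\mathsf{traffic}(v)=V_v(0)\le V^*_v(0)$, which is the traffic of $x^*$.

For the running time, keep the pending packets in balanced search trees. At each node, insert the packets of the other children into the structure of the child whose subtree has the most clients. A subtree never emits more packets than it has clients, so there are $O(n\log n)$ insertions. There are fewer than $2n$ packets, and each one ends or is merged once. The total is $O(n\log^2 n)$. ∎

**Corollary 1.** *Consider the basic problem, with or without bandwidth constraints.*

1. *If no demand exceeds the capacity of any node, then 2-Multiple and Multiple have the same valid placements. They therefore have the same optimum for any replica costs.*
2. *For arbitrary demands and capacities, given a placement that is valid for Upwards, a $2$-assignment respecting the bandwidths can be found with $O(n\log^2 n)$ operations.*

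The second statement does not require the *Upwards* assignment as input. Finding that assignment is NP-hard [3].

### 4.2 With an arbitrary access graph

The next theorem is a statement about weighted bipartite graphs, and treats the two sides symmetrically. The *weight of a vertex* is the sum of the weights of its edges. The *support* is the set of edges of positive weight. In a rooted forest, a *leaf* is a vertex without children.

**Theorem 2.** *Let $G$ be a bipartite graph with nonnegative edge weights, whose support is contained in a rooted spanning forest $F$ of $G$. In polynomial time, one can compute new nonnegative edge weights and a rooted spanning forest $F'$ of $G$ containing their support, such that:*

1. *every vertex keeps its weight, and $F'$ has the same roots as $F$;*
2. *every vertex $v$ has at most $t(v)$ children in $F'$ that are not leaves.*

*If the initial weights are integers, so are the new ones.*

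*Proof.* We denote the current edge weights by $x$. Forest edges may have weight zero. We process the vertices from the roots downwards.

Let $v$ be the current vertex, and let $S$ be the current set of its non-leaf children. Suppose that some $a\in S$ has the following property:

$$\text{every child of $a$ is adjacent in $G$ to a vertex of } S\setminus\{a\}.\tag{3}$$

We then perform a *round*, in which we consider the children $j$ of $a$ one after another. For each $j$, choose a neighbor $b\in S\setminus\{a\}$ of $j$. The edge $jb$ is not in the forest, because it closes the cycle $v,a,j,b$. Put $\varepsilon=\min(x_{aj},x_{vb})$, and set

$$x_{va}\leftarrow x_{va}+\varepsilon,\qquad x_{aj}\leftarrow x_{aj}-\varepsilon,\qquad x_{jb}\leftarrow\varepsilon,\qquad x_{vb}\leftarrow x_{vb}-\varepsilon .$$

This exchange preserves vertex weights, nonnegativity and integrality. We update the forest as follows.

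- If $x_{vb}$ is now zero, replace the edge $vb$ by $jb$. Vertex $b$, with its subtree, becomes a child of $j$. The round stops.
- Otherwise $x_{aj}$ is now zero, and we replace the edge $aj$ by $jb$. Vertex $j$, with its subtree, becomes a child of $b$. The round continues with the next child of $a$.

In both cases we still have a rooted forest containing the support, and the subtree of $v$ has the same vertex set as before.

The set $S$ does not change before the end of the round, and $a$ gains no child, so (3) remains true throughout. At the end of the round, either some $b$ has ceased to be a child of $v$, or $a$ has become a leaf. Vertex $v$ gains no child, and none of its leaf children is touched. Hence each round decreases $|S|$ by one.

After finitely many rounds, no $a\in S$ satisfies (3). Every $a\in S$ then has a child that is adjacent to no other vertex of $S$. Thus $S$ is separated, and $|S|\le t(v)$.

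We now process the children of $v$ recursively. Processing a vertex changes only edges inside its own subtree, and preserves the vertex set of that subtree. It therefore changes neither the children of $v$ nor which of them are leaves. So the bound obtained for $v$ holds at the end.

If $G$ has $N$ vertices, each vertex is processed once, in at most $N$ rounds of at most $N$ exchanges each. ∎

To apply Theorem 2, we need a suitable initial assignment. Part (a) of the next lemma is standard.

**Lemma 2.** *For any access graph, if an assignment exists, then an integral assignment with the following properties can be computed in polynomial time.*

*(a) Its support is a forest, and each component contains at most one unsaturated server.*

*(b) If the access graph comes from a tree as in Section 2.1, its traffic on each link is the minimum over all assignments.*

*Proof.* Take a vertex $x$ of the polytope of assignments. In the tree case, take one that minimizes the total traffic over all links. It is integral, because the constraint matrix is totally unimodular.

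Suppose that the support contained a cycle, or a path joining two unsaturated servers. Adding $+\varepsilon$ and $-\varepsilon$ alternately along it, in either order, would give two assignments with midpoint $x$. This proves (a).

For (b), suppose that an assignment $x^*$ has less traffic than $x$ on the link above $v$. By (1), it puts more load on $\mathsf{subtree}(v)$. By flow decomposition, $x^*-x$ is a sum of alternating cycles and paths that agree with it in sign on every edge. Each path moves load from a server that is less loaded in $x^*$ than in $x$ to a server that is more loaded in $x^*$ than in $x$. Some path must move load from outside $\mathsf{subtree}(v)$ to a server $s$ inside it, and $s$ is unsaturated in $x$.

Let $s'$ be the last server on this path that lies outside $\mathsf{subtree}(v)$. The next client on the path is eligible both for $s'$ and for a server in $\mathsf{subtree}(v)$. That client lies in $\mathsf{subtree}(v)$, so $s'$ is a proper ancestor of $v$, and hence of $s$.

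Apply to $x$ a small multiple of the subpath from $s'$ to $s$. The result is an assignment in which some load has moved from $s'$ down to $s$, and no other load has changed. By (1), the total traffic has decreased, which is a contradiction. ∎

**Theorem 3.** *For any access graph, demands and capacities, if an assignment exists, then one can compute in polynomial time an integral assignment such that:*

1. *each client $i$ uses at most $t_i+1$ servers other than those that it saturates on its own;*
2. *$|\mathsf{Servers}(i)|\le\kappa_i+t_i$ for each client $i$;*
3. *$\sum_i(|\mathsf{Servers}(i)|-1)\le|R|-1$;*
4. *in the tree case, the traffic on each link is the minimum over all assignments.*

*Proof.* Start from the assignment of Lemma 2. Root each component of its support at its unsaturated server if there is one, and at any server otherwise. Then apply Theorem 2. Demands and loads are unchanged, so we still have an assignment, and item 4 follows from (1). Every server that is not a root is saturated.

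In $F'$, client $i$ has one parent and at most $t_i$ non-leaf children. A leaf child $s$ is saturated and has no neighbor in $F'$ other than $i$, so $x_{i,s}=W_s$. This proves item 1.

If $i$ has at least $\kappa_i$ leaf children, then $\kappa_i$ of them already carry all its requests, and it uses exactly $\kappa_i$ servers. Otherwise it uses at most $(\kappa_i-1)+t_i+1$ servers. This proves item 2.

Finally, $F'$ has at most $|\mathcal C|+|R|-1$ edges, which gives item 3. ∎

By item 4, this assignment respects the bandwidths whenever some assignment does. It also minimizes the total communication cost, for any nonnegative link costs.

### 4.3 With several objects or QoS classes

**Theorem 4.** *Consider a tree instance with $c$ classes, with or without bandwidth constraints. For every placement that is valid for Multiple, one can compute in polynomial time an assignment that respects the bandwidths and gives each client $i$ at most $\kappa_i+c$ servers.*

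*Proof.* By Theorem 3, it suffices to show that $t_i\le c$. Let $S\subseteq E(i)$ be separated, and choose a private client $j_a$ for each $a\in S$. All servers of $S$ lie on the path from $i$ to the root.

Suppose that $j_a$ and $j_b$ belong to the same class, where $b$ is above $a$. Since $j_b$ can use $b$, this server holds the object of the class, and it is at least as deep as the ceilings of the class. It is also an ancestor of $j_a$. Hence $j_a$ can use $b$, which contradicts the choice of $j_a$.

The clients $j_a$ therefore belong to distinct classes, and $|S|\le c$. ∎

## 5 Lower bounds and complexity results

### 5.1 With several objects or QoS classes

**Theorem 5.** *Fix integers $c,\kappa\ge1$. Consider tree instances with a given placement, identical capacities $W$, unlimited bandwidths and $r_{\max}\le\kappa W$. Suppose that they have either $c$ objects and no QoS constraint, or one object and $c$ QoS classes. In each of these two settings:*

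1. *some instance has an assignment but no $(\kappa+c-1)$-assignment;*
2. *deciding whether a $(\kappa+c-1)$-assignment exists is strongly NP-complete;*
3. *for $k\ge\kappa+c$, deciding whether a $k$-assignment exists is polynomial.*

*Proof.* By Theorem 4, the question in item 3 is whether any assignment exists, which is a flow problem.

For the other items, let $W\ge2$, and let $a_1,\dots,a_p$ be positive integers with sum $mW$ and $a_l\le W-c+1$. We build the following tree, in which every node is a server holding object 1.

- The top of the tree is a *common chain* of $m$ nodes.
- Below its lowest node hang $p$ *private chains* of $\kappa+c-2$ nodes each. These chains are empty if $\kappa=c=1$.
- At the bottom of the $l$-th private chain is a *main client* for object 1, with no QoS limit. It issues $(\kappa-1)W+(c-1)+a_l\le\kappa W$ requests.
- In each private chain, each of the $c-1$ lowest nodes also has a *local client* with $W-1$ requests.

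Each local client is confined to its parent. In the first setting, the local clients of a chain request objects $2,\dots,c$, and within that chain each of these objects is stored only at the parent of its client. The common chain stores none of them. In the second setting, the local clients have a limit of one hop. Either way, there are $c$ classes.

The total demand is $p(\kappa+c-2)W+mW$, which equals the total capacity. Every assignment therefore saturates every server. In particular, main client $l$ must send one request to each node of its private chain that has a local client, and $W$ requests to each of the other $\kappa-1$ nodes.

This uses $\kappa+c-2$ servers and leaves $a_l$ requests for the common chain. These remainders can always be spread over the common chain, so an assignment exists. A $(\kappa+c-1)$-assignment exists if and only if each remainder can be kept whole, that is, if and only if the $a_l$ can be partitioned into $m$ groups of sum $W$.

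For item 1, take $W=3c$, $m=2$, $p=3$ and $a_1=a_2=a_3=2c$.

For item 2, we reduce from 3-PARTITION, which is strongly NP-complete [8]. An instance consists of integers $b_1,\dots,b_{3m}$ with sum $mB$ and $B/4<b_l<B/2$, to be partitioned into $m$ groups of sum $B$. Take $W=cB$ and $a_l=cb_l$. Then $W-a_l\ge c$, so the construction applies, and the two instances are equivalent. The problem is in NP because one can guess the sets $\mathsf{Servers}(i)$ and then solve a flow problem. ∎

For $c=\kappa=1$, this is the reduction used in [3] for *Upwards*. We can now locate the boundary between the two complexity results of that paper.

**Corollary 2.** *Fix $\kappa\ge1$ and restrict REPLICA COUNTING to instances with $r_{\max}\le\kappa W$. Under $k$-Multiple, the problem is polynomial for $k\ge\kappa+1$ and strongly NP-hard for $k=\kappa$.*

*Proof.* By [3, Theorem 1], an optimal solution of REPLICA COUNTING under *Multiple* can be computed in polynomial time. Theorem 4 turns it into a $(\kappa+1)$-assignment on the same replicas.

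In the reduction above with $c=1$, the total demand forces a replica on every node. So even feasibility is strongly NP-hard for $k=\kappa$. ∎

### 5.2 With an arbitrary access graph

Let $G$ be an access graph in which every client has an eligible server, and let $t(G)=\max_i t_i$. Consider all instances obtained from $G$ by keeping some of the clients and servers, and choosing demands and capacities with $r_{\max}\le W_{\min}$. Let $\sigma(G)$ be the least $k\ge1$ such that each of these instances that has an assignment also has a $k$-assignment.

**Theorem 6.** *For every access graph, $t(G)\le\sigma(G)\le t(G)+1$. Both values occur for each value $t(G)\ge1$.*

*Proof.* Deleting vertices does not increase any $t_i$, so the upper bound follows from Theorem 3.

For the lower bound, we may assume that $t=t(G)\ge2$. Keep a client $i$ with $t_i=t$, a separated set of $t$ of its servers, and one private client for each of them. Give capacity $t$ to the servers, demand $t$ to $i$, and demand $t-1$ to the private clients. The only assignment sends one request of $i$ to each of the $t$ servers.

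For the subdivided star itself, $\sigma=t$, because no client has more than $t$ neighbors. The same holds for a single edge when $t=1$. The instance of Theorem 5(1) with $\kappa=1$ has $t(G)\le c$ and $\sigma(G)\ge c+1$. Hence it has $t(G)=c$ and $\sigma(G)=c+1$. ∎

## 6 Extensions

### 6.1 With fewer servers and some overload

If clients are allowed fewer than $t(G)+1$ servers, capacities may have to be exceeded. The forest of Theorem 3 shows by how much. In this subsection we ignore bandwidths and allow fractional amounts.

**Proposition 1.** *Suppose that $r_{\max}\le W_{\min}$ and that an assignment exists. Let $t=t(G)$ and $1\le k\le t$. In polynomial time, one can serve each client by at most $k$ eligible servers, exceeding each capacity by at most*

$$\frac{t+1-k}{kt}\,r_{\max}.$$

*On some instances, an excess of $\frac{t-k}{kt}\,r_{\max}$ is unavoidable.*

*Proof.* Write $r=r_{\max}$ and start from the forest $F'$ of Theorem 3. Let $i$ be a client with more than $k$ servers. It has no leaf child, since such a child would carry all its requests. So it has at most $t$ children. Let $z_1\ge\dots\ge z_t$ be the amounts that it sends to them, padded with zeros. We have $z_k>0$, because $i$ has only one parent.

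If $z_k\ge\frac{k-1}{kt}\,r$, keep the first $k$ children and share all other requests of $i$ equally among them. The extra load on each is at most

$$\frac rk-z_k\le\frac{t+1-k}{kt}\,r.$$

Otherwise $k\ge2$. Keep the parent with its amount unchanged, keep the first $k-1$ children, and share $z_k+\dots+z_t$ equally among these children. The extra load on each is at most

$$\frac{t+1-k}{k-1}\,z_k<\frac{t+1-k}{kt}\,r.$$

A server receives extra load only from its parent in $F'$, hence at most once.

The lower bound is trivial for $t=1$. For $t\ge2$, use the instance of Section 3.3, where $r=t$. Some server receives at least $t/k$ requests from the bottom client, so its capacity is exceeded by at least $t/k-1$. ∎

For $k\ge2$, the upper bound is smaller than the general bound $r_{\max}/k$. It tends to that bound as $t$ grows.

### 6.2 With several parents per node

Suppose that the network is a directed acyclic graph, with one object and no QoS or bandwidth constraints, and that a client can use every server that it can reach. If server $b$ is reachable from server $a$, then every client eligible for $a$ is eligible for $b$. A separated set thus contains at most one server from each directed path.

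Consequently, if the servers reachable from client $i$ are covered by $w_i$ directed paths, Theorem 3 gives it at most $\kappa_i+w_i$ servers.

## 7 Related work

The *Upwards* and *Multiple* policies, and the variants with QoS, bandwidths and several objects, are due to Benoit, Rehn and Robert [3]. Benoit [1] gives conditions under which the two policies are within a factor of two in cost. Benoit, Larchevêque and Renaud-Goud [2] study exact and approximation algorithms under distance constraints. These works allow either one server per client or arbitrarily many. To our knowledge, the intermediate policies have not been analyzed in this model. In scheduling, the basic access relation is known as tree-hierarchical processing sets, and Epstein and Levin [7] give an approximation scheme for unsplittable jobs on identical machines.

The closest results on bounded splitting concern complete access graphs. On identical machines, McNaughton's wrap-around rule [12] places each job that fits on one machine on at most two machines. The northwest corner rule for transportation problems produces the same kind of solution. Shachnai and Tamir [13] and Krysta, Sanders and Vöcking [10] study scheduling with a limit on the number of machines per job. Theorem 1 extends the two-machine property to trees, where Section 3.2 shows that cutting one job per machine bottom-up fails. Theorem 2 extends the structure of the northwest corner solution, which corresponds to $t\equiv1$, to all bipartite graphs.

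For general access graphs, Lenstra, Shmoys and Tardos [11] round a basic solution to an unsplittable one with excess at most $r_{\max}$. Dinitz, Garg and Goemans [6] prove the analogous statement for single-source flows. Cutting each demand into $k$ equal parts beforehand gives excess at most $r_{\max}/k$, a standard device for the $k$-splittable flows introduced in [4]. The rooted support forest, and the idea of charging a server only for its parent in Proposition 1, come from the approach of [11]. Recent work on unsplittable transshipments [5] also obtains an acyclic support, and with it a bound on the total number of paths.

Acyclicity alone gives item 3 of Theorem 3, which is classical, but it does not bound the number of servers of an individual client. Hosseini and Steinerberger [9] obtain individual bounds in optimal transport, in terms of the arithmetic of the masses. The bound in Theorem 2 depends only on the graph. Its exchange step is the usual pivot of the transportation simplex method, and the new point is the order in which pivots are applied. The statement can be seen as a weighted relative of the classical fact that a connected graph with no large induced star has a spanning tree of small degree.

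## 8 Conclusion

With one object, no QoS constraint and clients that fit on every server, a second server per client recovers the whole benefit of the *Multiple* policy. On identical servers, with $c$ classes and demands at most $\kappa W$, the exact threshold is $\kappa+c$, and the assignment problem is strongly NP-complete just below it. For general access graphs and clients that fit on every server, induced subdivided stars determine the threshold up to one.

Three questions remain open. The first is to characterize the graphs with $\sigma(G)=t(G)$. The second is to close the gap of $r_{\max}/(kt)$ in Proposition 1. The third concerns the basic problem with arbitrary demands and capacities: when a $k$-assignment exists, can a $(k+1)$-assignment be found in polynomial time? Theorem 1 answers this for $k=1$.

## References

[1] A. Benoit. Comparison of access policies for replica placement in tree networks. In *Euro-Par*, 2009. HAL ensl-00374927.

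[2] A. Benoit, H. Larchevêque, and P. Renaud-Goud. Optimal algorithms and approximation algorithms for replica placement with distance constraints in tree networks. In *IPDPS*, 2012.

[3] A. Benoit, V. Rehn, and Y. Robert. Strategies for replica placement in tree networks. arXiv:cs/0611034, 2006.

[4] G. Baier, E. Köhler, and M. Skutella. The $k$-splittable flow problem. *Algorithmica*, 42:231–248, 2005.

[5] S. Debgupta, S. Morell, and M. Skutella. Unsplittable transshipments. arXiv:2602.07230, 2026.

[6] Y. Dinitz, N. Garg, and M. X. Goemans. On the single-source unsplittable flow problem. *Combinatorica*, 19:17–41, 1999.

[7] L. Epstein and A. Levin. Scheduling with processing set restrictions: PTAS results for several variants. *International Journal of Production Economics*, 133(2):586–595, 2011.

[8] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

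[9] B. Hosseini and S. Steinerberger. Intrinsic sparsity of Kantorovich solutions. arXiv:2205.03213, 2022.

[10] P. Krysta, P. Sanders, and B. Vöcking. Scheduling and traffic allocation for tasks with bounded splittability. Research Report MPI-I-2003-1-002, 2003.

[11] J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46:259–271, 1990.

[12] R. McNaughton. Scheduling with deadlines and loss functions. *Management Science*, 6(1):1–12, 1959.

[13] H. Shachnai and T. Tamir. Multiprocessor scheduling with machine allotment and parallelism constraints. *Algorithmica*, 32(4):651–678, 2002.
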